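# Generic Uniqueness in Finite Dynamic Information Disclosure Games Holds Exactly for One-Way Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon games on a controlled hidden Markov chain with finitely many states and actions. In each period one player chooses a public experiment and one player then acts. Nobody commits beyond the current period. Tang and Subramanian proposed such a game, with one principal and one receiver, to keep the principal from making threats, and they constructed a belief based equilibrium. We determine when such an equilibrium describes all equilibria. Call an order of moves *one-way* if no player who has chosen an experiment later acts in a period whose experiment is chosen by someone else. Under a one-way order, for every transition kernel and generic period-dependent rewards, all Perfect Bayesian equilibria have the same outcome after every history. Every other order admits an open set of games with a continuum of equilibrium payoffs. This failure can be large. Fix a generic one-period game in which commitment is worth more than cheap talk, and an interior, strictly individually rational payoff $v$. In all $T$-period games close enough to its repetition, one final two-way exchange with stakes $\varepsilon$ creates an exact equilibrium with payoff $Tv+O(\log(1/\varepsilon))$.

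## I. INTRODUCTION

Regulators, health agencies and platforms repeatedly produce evidence for people whose decisions they hope to influence. Control over future evidence also gives them leverage: a provider can demand a favorable action today in return for information tomorrow. Anyone who writes the rules of such a relationship needs to know which rules permit these threats.

Dynamic versions of Bayesian persuasion [2] often take the receiver to be myopic [3], [4], or let the principal commit to a policy for the whole horizon [5]. Tang and Subramanian [1] point out that the latter power allows threats. In their *signal picking game* the principal commits to one public experiment at a time. They prove that this game has a Perfect Bayesian Equilibrium (PBE) in Canonical Belief Based (CBB) strategies, which use only the current belief. This leaves open whether other equilibria still carry threats. It also leaves open whether compressing the history to a belief loses equilibrium payoffs, a central question in the theory of information compression [6].

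In a finite game of perfect information, generic payoffs remove all ties, so backward induction has one outcome. That argument fails here. A player who designs an experiment deliberately makes others indifferent, and she does so again after any perturbation of the payoffs.

The closest uniqueness results concern a fixed state and a single final action. Lipnowski, Ravid and Shishkin [7] prove that one sender's equilibrium payoff is generically unique. Li and Norman [8] prove generic uniqueness of the outcome for several senders moving in sequence, when the receiver breaks ties in favor of the last sender. In this work, far-sighted players act repeatedly, control the state, and may change roles.

**Contributions:** We characterize the orders of moves for which generic uniqueness holds (Theorem 1). They include the game of [1], where threats are therefore generically ineffective and compression is lossless. We then show that one small violation of our condition can give the principal nearly her full commitment payoff, in games close to a repeated one in which commitment is valuable (Theorem 2). We also obtain CBB equilibria with public observations and with several senders taking turns, addressing two extensions raised in [1].

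We use several known ideas. Replacing favorable tie-breaking by a slightly different experiment is the idea of [7], and unnormalized beliefs are standard in partially observed control [9]. In repeated games, terminal multiplicity is known to support cooperation [10], and small terminal incentives can be amplified [11], [12]. The last step of Theorem 2 follows [13]. The link between worthless commitment and partitions is due to Kamenica and Lin [14].

**Organization:** Section I-A gives an example, and Section II states the model. Section III collects geometric tools. Section IV contains the results, and Section V illustrates them. Sections VI and VII discuss their limits and conclude. Full proofs are in the Appendix.

**Notation:** $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$, and $e_u$ is a unit vector. Norms are $\ell_1$, except that pairs of payoffs carry the Euclidean norm. An action is *$\delta$-optimal* if its payoff is within $\delta$ of the best one.

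### A. A Motivating Example

**Example 1.** An agency $A$ publicly tests a product of type $1$ or $2$, each equally likely. Type $1$ then develops into state $g$ or $w$ with equal probability, and type $2$ develops into state $b$. A firm $B$ chooses a public experiment about this new state, and the agency approves or rejects. Approval pays the firm $1$. It pays the agency $1,-1,-3$ in states $g,b,w$. Rejection pays both $0$.

Suppose the first test leaves probability $q$ on type $1$. Without further evidence, approval is worth $-1$ to the agency. The firm pools bad states with $g$ until the agency is just willing to approve, and wins approval with probability
$$f(q)=\min\{q,2/3\}.$$
The agency earns $0$ whatever $q$ is, so every first test is optimal for her. The firm earns $1/2$ if she reveals nothing and $1/3$ if she reveals everything. She can thus punish the firm at no cost. Changing the numbers slightly does not help, since the firm then restores her indifference.

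## II. PROBLEM FORMULATION

There are finitely many players and $T$ periods. A *protocol* names a designer $d_t$ and an actor $a_t$ for each period, possibly the same player. The hidden state $X_t\in\mathcal X_t$ starts from a prior $\hat\pi$. Period $t$ proceeds as follows.

1. Player $d_t$ publicly chooses an experiment $\sigma_t:\mathcal X_t\to\Delta(\mathcal M_t)$.
2. Everyone observes its result $M_t$.
3. Player $a_t$ publicly chooses $U_t\in\mathcal U_t$.
4. The next state and a public observation $Y_t\in\mathcal Y_t$ are drawn from $P_t(\cdot,\cdot\mid X_t,U_t)$.

Player $i$ maximizes $\mathbb E\sum_t r^i_t(X_t,U_t)$. The game of [1] has $d_t=A$, $a_t=B$ and no observations $Y_t$.

**Assumption 1.** All these sets are finite, and $|\mathcal M_t|\ge3(|\mathcal X_t|+|\mathcal U_t|)$.

Nobody has private information. At every history, including after deviations, players hold the *canonical belief*, computed by Bayes' rule from the announced experiments and the public data. Histories containing a message or observation of conditional probability zero are discarded.

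A strategy assigns a finitely supported lottery over moves to each history. It is CBB if it depends only on the time and the current belief.

**Definition 1.** A profile is an *$\varepsilon$-PBE* if, at every history, every move used is $\varepsilon$-optimal given the continuation of the profile. A PBE is a $0$-PBE.

Since the horizon is finite, no deviation of any length is profitable in a PBE. The *outcome* after a history $h$ at the start of period $t$ is
$$z(h)=\big(\mathbb P(X_s=x,U_s=u\mid h)\big)_{s\ge t,\;x,\;u}.$$
Player $i$'s continuation payoff is $r^i\cdot z(h)$, where only periods $s\ge t$ enter.

**Definition 2.** A protocol is *one-way* if there are no periods $s<t$ with $d_s=a_t\ne d_t$.

A protocol in which no designer is ever an actor is one-way. A one-way protocol may also let a player act on her own experiments, or listen first and design later. Example 1 is not one-way.

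## III. BACKGROUND: DISCRETE GEOMETRY

Let $K$ be a subfield of $\mathbb R$. A polytope is *over $K$* if its vertices have coordinates in $K$.

**Definition 3.** A continuous map is *piecewise linear over $K$* if its domain is a finite union of polytopes over $K$, on each of which it agrees with an affine map with coefficients in $K$.

Sums, compositions, maxima and minima preserve this property. We omit $K$ when $K=\mathbb R$.

**Lemma 1.** *Let $f,g\ge0$ be piecewise linear on a polytope, with $g=0$ wherever $f=0$. Then $g\le Cf$ for some constant $C$.*

**Lemma 2.** *Let $\mathcal C$ be a polytope and $\phi$ a linear map, both over $K$, and let $r$ be a real vector. For $\pi\in\phi(\mathcal C)$, let $Z(\pi)$ lexicographically maximize $(r\cdot z,z_1,z_2,\dots)$ on the fiber $\{z\in\mathcal C:\phi(z)=\pi\}$.*

*(a) $Z$ is piecewise linear over $K$. Each $Z(\pi)$ is a convex combination of at most $\dim\phi(\mathcal C)+1$ vertices $z$ of $\mathcal C$ that satisfy $z=Z(\phi(z))$.*

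*(b) If the entries of $r$ are linearly independent over $K$, then $Z(\pi)$ is the only maximizer of $r\cdot z$ on its fiber, for every $\pi$.*

*Proof.* See Appendix A for both lemmas. ∎

We also use three standard facts [15]. Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A semialgebraic null set lies in the zero set of a nonzero polynomial. A semialgebraic map on an open set is $C^1$ outside a closed semialgebraic null set.

## IV. MAIN RESULTS

We run backward induction on outcomes rather than on values. Extend maps on a simplex to nonnegative vectors by homogeneity of degree one, and write
$$(pP_t^{u,y})(x')=\sum_xp(x)P_t(x',y\mid x,u).$$
If $|\mathcal U_t|=1$, reassign the trivial action to $d_t$; a one-way protocol remains one-way. Starting from the empty vector $Z_{T+1}$, define for $p\in\Delta(\mathcal X_t)$
$$
\begin{aligned}
Q_t(p,u)&=\Big(p\otimes e_u,\ \sum_yZ_{t+1}(pP_t^{u,y})\Big),\\
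\psi_t(p,u)&=\min_{u'\ne u}\ r^{a_t}\cdot\big(Q_t(p,u)-Q_t(p,u')\big),\\
\mathcal C_t&=\operatorname{conv}\{Q_t(p,u):(p,u)\text{ is admissible}\}.
\end{aligned}\tag{1}
$$
Here $(p,u)$ is *admissible* if $a_t=d_t$ or $\psi_t(p,u)\ge0$. Define $Z_t$ by Lemma 2, with $\mathcal C=\mathcal C_t$, $r=r^{d_t}$, and $\phi$ the marginal on $\mathcal X_t$. By induction, $\mathcal C_t$ is a polytope and $Z_t$ is piecewise linear on $\Delta(\mathcal X_t)$.

**Proposition 1.** *Every game, under any protocol, has a PBE in pure CBB strategies whose outcome from belief $\pi$ in period $t$ is $Z_t(\pi)$.*

Our main result says when every other equilibrium agrees with this one.

**Theorem 1.** *Fix a protocol.*

*(a) Suppose it is one-way, and fix any finite sets and kernels. For all rewards $(r^i_t(x,u))_{i,t,x,u}$ outside the zero set of a nonzero polynomial, there is a constant $C$ such that*
$$\|z(h)-Z_t(\pi)\|\le C\varepsilon$$
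*for every prior, every $\varepsilon\ge0$, every $\varepsilon$-PBE, and every history $h$ that starts a period $t$ with belief $\pi$. In particular, all PBE have the CBB outcome after every such history.*

*(b) Suppose it is not one-way. Then there are sets with $|\mathcal X_t|\le3$ and $|\mathcal U_t|\le2$, and a nonempty open set of priors, kernels and rewards, on which every game has a continuum of PBE payoffs.*

*Proof Outline.* The polytope $\mathcal C_t$ is built from the indifference conditions of players who act on someone else's experiment in period $t$ or later. The rewards of later designers only select among finitely many faces. In a one-way protocol the objective of $d_t$ is therefore algebraically independent of $\mathcal C_t$, and her optimal outcome is unique at all beliefs at once. Generically she can also make the actor's incentives strict at small cost, so tie-breaking cannot deny her that outcome. Part (b) embeds Example 1. See Appendix B. ∎

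In case (a), past behavior affects continuation payoffs only through the belief, so no equilibrium can attach any further reward or punishment to it.

### A. Extension: The Cost of One Reversal

We now ask how much the multiplicity in (b) can matter when its own stakes are tiny.

Consider a one-period game $G=(r^A,r^B,\mu)$ in which $A$ designs, $B$ acts, and $\mu$ has full support. Write $Z(G)$ for its CBB outcome and $v^i(G)=r^i\cdot Z(G)$.

**Definition 4.** $G$ is *regular* if

1. neither player is indifferent between two actions conditional on any nonempty set of states; and
2. near $G$, the maximizer of $r^A\cdot z$ on the fiber is unique and $Z$ is $C^1$.

*Commitment is valuable* in $G$ if $A$ earns less than $v^A(G)$ in every equilibrium of the cheap talk game, where she sees the state and sends a message without commitment.

By Lemma 3 in Appendix B and the facts in Section III, the regular games contain an open set of full measure.

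Let $F$ be the set of payoff pairs $(r^A\cdot z,r^B\cdot z)$ over all $z\in\Delta(\mathcal X\times\mathcal U)$ with marginal $\mu$. Put
$$\underline v^A=\min_u\mathbb E_\mu r^A(X,u),\qquad \underline v^B=\max_u\mathbb E_\mu r^B(X,u),$$
$$F^*=\{v\in\operatorname{int}F:\ v^A>\underline v^A,\ v^B>\underline v^B\}.$$

An *$\eta$-perturbation of $G$* is a signal picking game $\Gamma$, of any horizon and on the same sets, whose rewards are within $\eta$ of those of $G$ and whose prior and rows $P_t(\cdot\mid x,u)$ are within $\eta$ of $\mu$. Its state may be controlled, and its data may vary with time.

By the proof of Theorem 1(b), Example 1 has a neighborhood in which each game has two pure PBE, *low* and *high*, that pay $A$ equally and pay $B$ amounts differing by at least $1/7$. Shrink it so that total rewards lie in $[-4,4]$. An *$\varepsilon$-exchange* is any game in this neighborhood with its rewards multiplied by $\varepsilon$ and its state drawn independently of the past.

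**Theorem 2.** *Let $G$ be regular, with commitment valuable. Then $F^*\neq\emptyset$, and for each $v\in F^*$ there are $\eta,C>0$ with the following property. For all $T$ and all $\varepsilon\in(0,1/2]$, every $T$-period $\eta$-perturbation of $G$ followed by an $\varepsilon$-exchange has an exact PBE with payoff within $C\log(1/\varepsilon)$ of $Tv$.*

*Proof Outline.* A future reward of size $\delta$ makes $B$ willing to demand a margin $\delta$ of evidence. Since commitment is valuable, this demand would cost $A$ an amount of order $\delta$. She avoids it by disclosing more, which enlarges $B$'s reward by a fixed factor. After logarithmically many periods both players can be disciplined. See Appendix C. ∎

Let $v^*=\max\{v^A:v\in F,\ v^B\ge\underline v^B\}$. By convexity, this is the supremum of $v^A$ on $F^*$. Full commitment gives $A$ at most $v^*+O(\eta)$ per period in $\Gamma$, because $B$ can secure $\underline v^B-O(\eta)$ with a constant action. Theorem 2 therefore lets her come arbitrarily close to her full commitment payoff per period.

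CBB equilibria do not gain in this way. In them the exchange is played independently of the past, so for generic $\Gamma$ they yield the unique PBE payoff of $\Gamma$, up to $O(\varepsilon)$.

The assumption on commitment cannot be dropped.

**Proposition 2.** *Let $G$ be regular, with commitment not valuable. There are $\eta,C>0$ such that, for all $T$ and $\varepsilon\le1/C$, the PBE payoffs of an $\eta$-perturbation followed by an $\varepsilon$-exchange lie within $C\varepsilon$ of one another.*

*Proof.* See Appendix C. ∎

## V. EXAMPLES

**Example 2.** There are two equally likely states and three actions. These pay $B$ the vectors $(4,0),(0,4),(3,3)$ across the states, and pay $A$ the amounts $1,2,0$. The optimal experiment induces posteriors $0$ and $3/4$ on the second state, with payoffs $(5/3,10/3)$. Cheap talk gives $A$ at most $1$, while $\underline v^B=3$ and $v^*=7/4$.

Take a regular game near this one and a long generic perturbation of it. Every PBE pays about $(5/3,10/3)$ per period. After an $\varepsilon$-exchange is appended, some PBE pays about $(7/4,3)$, and the receiver loses almost his entire gain from information.

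**Example 3.** Theorem 1(a) can fail for an open set of *time-invariant* rewards. Let $T=3$, and let the state be binary and constant, with $p$ the probability of state $1$ and prior $1/2$. Action $S$ ends the game, as allowed in [1], while $L$ and $R$ continue it. Expected rewards are:

| | $S$ | $L$ | $R$ |
|---|---|---|---|
| $A$ | $0$ | $1-8p$ | $-2$ |
| $B$ | $10$ | $2-8p$ | $2p-1$ |

The receiver stops in period 3 at the latest, so the rewards from $S$ do not affect earlier choices and we subtract them. Let $p^*=1/2$ be the zero of $B$'s reward from $R$. In period 2 the principal splits the belief to adjacent points of $\{0,p^*,1\}$. This gives $B$ the value $2-4p$ to the left of $p^*$ and $2p-1$ to the right.

In period 1, action $R$ is thus worth $1-2p$ on the left and $4p-2$ on the right. Stopping is optimal only at $p^*$, where it ties with $R$. If $B$ stops there, $A$ reveals nothing and earns $0$. If he continues, she reveals everything and earns $-1$. Both are equilibria. The tie survives small time-invariant changes of the rewards, because the same equation defines $p^*$ in both periods.

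## VI. DISCUSSION

The constant in Theorem 1(a) can grow exponentially with $T$, even for the protocol of [1]. In the setting of Theorem 2, omit the exchange and let $A$ give up $\varepsilon$ in the last period by occasionally revealing the state. This starts the same recursion (3) in Appendix C, which moves $B$'s payoff by a fixed amount within $O(\log(1/\varepsilon))$ periods. Exact uniqueness is therefore compatible with very little robustness over long horizons.

Our protocols alternate one experiment with one action, so simultaneous moves are not covered. Theorem 1(a) allows arbitrary kernels, whereas Theorem 2 is proved only near independent states.

## VII. CONCLUSION AND FUTURE WORK

With generic period-dependent rewards, sequential commitment removes threats and belief compression loses no outcome, provided the protocol is one-way. No other protocol guarantees generic uniqueness. Two questions remain: which kernels give uniqueness for generic time-invariant rewards, and whether Theorem 2 extends to strongly persistent states.

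## REFERENCES

[1] D. Tang and V. G. Subramanian, "Information compression in dynamic information disclosure games," arXiv:2403.12204, 2024.

[2] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[3] J. C. Ely, "Beeps," *American Economic Review*, vol. 107, 2017.

[4] J. Renault, E. Solan, and N. Vieille, "Optimal dynamic information provision," *Games and Economic Behavior*, vol. 104, 2017.

[5] M. Bernasconi, M. Castiglioni, A. Marchesi, and M. Mutti, "Persuading farsighted receivers in MDPs: The power of honesty," arXiv:2306.12221, 2023.

[6] D. Tang, V. Subramanian, and D. Teneketzis, "Information compression in dynamic games," arXiv:2407.12318, 2024.

[7] E. Lipnowski, D. Ravid, and D. Shishkin, "Perfect Bayesian persuasion," arXiv:2402.06765, 2024.

[8] F. Li and P. Norman, "Sequential persuasion," *Theoretical Economics*, vol. 16, 2021.

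[9] R. D. Smallwood and E. J. Sondik, "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, vol. 21, 1973.

[10] J.-P. Benoît and V. Krishna, "Finitely repeated games," *Econometrica*, vol. 53, 1985.

[11] C.-F. Chou and J. Geanakoplos, "The power of commitment," Cowles Foundation Discussion Paper, 1988.

[12] J. R. Conlon, "Cooperation for pennies: A note on ε-equilibria," *Journal of Economic Theory*, vol. 70, 1996.

[13] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, 1994.

[14] E. Kamenica and X. Lin, "Commitment and randomization in communication," arXiv:2410.17503, 2024.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

## APPENDIX

### A. Proofs of Discrete Geometric Results

*Proof of Lemma 1.* Cover the domain by finitely many polytopes on which both functions are affine. Choose $C$ so that $g\le Cf$ at all their vertices. The inequality extends to convex combinations. ∎

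*Proof of Lemma 2.* Consider either the lexicographic objective or $r\cdot z$ alone, and let $O$ be the set of points that are optimal in their own fibers. Suppose $z\in O$ lies in the relative interior of a face $E$, and let $z'\in E$. Then $z=\tau z'+(1-\tau)z''$ with $\tau\in(0,1)$ and $z''\in E$. Improving $z'$ in its fiber would improve $z$, so $z'\in O$. Hence $O$ is a union of faces.

(a) For the lexicographic objective, $\phi$ is a bijection from the compact set $O$ to $\phi(\mathcal C)$. Its inverse $Z$ is continuous, and is affine over $K$ on the image of each face in $O$. These faces have dimension at most $\dim\phi(\mathcal C)$, so Carathéodory's theorem gives the last claim.

(b) Suppose a fiber has two maximizers of $r\cdot z$. Let $E$ be the smallest face containing their midpoint $z$. The directions parallel to $E$ and annihilated by $\phi$ form a nonzero space defined by equations over $K$. It contains a nonzero vector $e$ with entries in $K$. For small $\tau$, both $z\pm\tau e$ lie in the fiber. Thus $r\cdot e=0$, a contradiction. ∎

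### B. Proof of Main Results

Recall that any decomposition $\pi=\sum_my_m$ into nonnegative vectors is produced by an experiment, namely $\sigma(m\mid x)=y_m(x)/\pi(x)$ on the support of $\pi$ [2].

*Proof of Proposition 1.* At posterior $p$, let the actor choose the admissible $u$ that lexicographically maximizes $(r^{d_t}\cdot Q_t(p,u),Q_t(p,u))$. Given the continuation $Z_{t+1}$, this is a best reply.

By Lemma 2(a),
$$Z_t(\pi)=\sum_k\lambda_kQ_t(p_k,u_k),\qquad Q_t(p_k,u_k)=Z_t(p_k),\tag{2}$$
with at most $|\mathcal X_t|$ admissible pairs, each giving a vertex of $\mathcal C_t$. Let the designer induce $p_k$ with probability $\lambda_k$. The actor then chooses $u_k$, so the outcome is $Z_t(\pi)$. Any other experiment yields a point of the same fiber and is no better for her. Backward induction completes the proof. ∎

**Lemma 3.** *For a one-way protocol and fixed kernels, the following hold for all $t$ when the rewards avoid the zero set of some nonzero polynomial.*

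*(U) For every $\pi$, the point $Z_t(\pi)$ is the only maximizer of $r^{d_t}\cdot z$ on its fiber.*

*(R) If $a_t\ne d_t$ and $\psi_t(p,u)=0$, then $p$ is not a local maximizer of $\psi_t(\cdot,u)$ on $\Delta(\operatorname{supp}p)$.*

*Proof.* Let $K_0$ be the countable field generated by the kernel entries. Almost every reward vector has entries that are algebraically independent over $K_0$. Fix such a vector.

Let $I_t=\{a_s:s\ge t,\ a_s\ne d_s\}$. Let $K_t$ be generated over $K_0$ by the rewards of the players in $I_t$ in periods $s\ge t$. If $Z_{t+1}$ is piecewise linear over $K_{t+1}$, then (1) shows that $\mathcal C_t$ is over $K_t$. By Lemma 2(a), so is $Z_t$. Hence this holds for all $t$.

The protocol is one-way, so $d_t\notin I_t$. The entries of $r^{d_t}$ are therefore linearly independent over $K_t$, and Lemma 2(b) gives (U).

For (R), fix $u$ and a state $x_0$, and put $c=r_t^{a_t}(x_0,u)$. Let $K'$ be generated over $K_0$ by the differences $r_t^{a_t}(x,u)-c$ and all reward entries outside $r_t^{a_t}(\cdot,u)$. Then $c\notin K'$, while $\psi_t(\cdot,u)-c$ is piecewise linear over $K'$.

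A local maximizer of this function on a face of the simplex maximizes it on any linear piece of that face containing the point. Its value is thus attained at a vertex of the piece and belongs to $K'$. It cannot equal $-c$, which proves (R).

By induction and Carathéodory's theorem, the graph of $(r,\pi)\mapsto Z_t(\pi)$ is first-order definable. So are (U) and (R). The rewards at which they fail form a semialgebraic null set, as required. ∎

**Lemma 4.** *Assume (U) and (R), and evaluate actions by $r^{a_t}\cdot Q_t$. There is a constant $C$ such that, for all $\pi$ and $\delta>0$:*

*(a) Some experiment gives an expected value of $r^{d_t}\cdot Q_t$ of at least $r^{d_t}\cdot Z_t(\pi)-C\delta$ against all $\delta$-optimal replies.*

*(b) If $z=\mathbb EQ_t(p,u)$, where $\mathbb Ep=\pi$ and $u$ is always $\delta$-optimal at $p$, then*
$$\|z-Z_t(\pi)\|\le C\Big(\delta+\big[r^{d_t}\cdot(Z_t(\pi)-z)\big]^+\Big).$$

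*Proof.* (a) If $a_t=d_t$, use the experiment in (2). Otherwise, consider a vertex $Q_t(p,u)$ of $\mathcal C_t$. If $\psi_t(p,u)>0$, put $\hat p=p$. If $\psi_t(p,u)=0$, then (R) gives $\hat p\in\Delta(\operatorname{supp}p)$, in a linear piece containing $p$, with $\psi_t(\hat p,u)>0$.

Put $p^\tau=(1-\tau)p+\tau\hat p$. There are finitely many vertices, so there are common constants $b,c>0$ such that, for $\tau\in[0,1]$,
$$\psi_t(p^\tau,u)\ge c\tau,\qquad p^\tau\le(1+b\tau)p\quad\text{coordinatewise}.$$
Using (2), decompose $\pi$ into the vectors $\lambda_kp_k^\tau/(1+b\tau)$ and a nonnegative remainder of mass at most $b\tau$. For $\tau=2\delta/c\le1$, the only $\delta$-optimal action at $p_k^\tau$ is $u_k$. Since $Q_t$ is Lipschitz, the loss is $O(\delta)$. For $\delta>c/2$ the claim follows from boundedness.

(b) First, $\operatorname{dist}(z,\mathcal C_t)=O(\delta)$. This is immediate if $a_t=d_t$. Otherwise, apply Lemma 1 to $[-\psi_t(p,u)]^+$ and $\operatorname{dist}(Q_t(p,u),\mathcal C_t)$, and average.

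Next, by (U) and Lemma 1, every $z'\in\mathcal C_t$ satisfies
$$\|z'-Z_t(\phi(z'))\|\le C'\,r^{d_t}\cdot\big(Z_t(\phi(z'))-z'\big).$$
Apply this to a point $z'$ nearest to $z$, and use that $Z_t$ is Lipschitz. ∎

*Proof of Theorem 1(a).* Assume (U) and (R). It suffices to treat $\varepsilon>0$. We use backward induction on $t$, starting trivially at $T+1$. All implied constants depend only on the rewards and kernels.

Suppose the claim holds at $t+1$. At any actor's history in period $t$ with posterior $p$, action $u$ leads to an outcome within $O(\varepsilon)$ of $Q_t(p,u)$. Hence all actions used, after every experiment, are $\delta$-optimal in the sense of Lemma 4, with $\delta=O(\varepsilon)$.

It follows that $z(h)$ is within $O(\varepsilon)$ of a point $z$ as in Lemma 4(b). The designer could choose the experiment of Lemma 4(a), so $r^{d_t}\cdot z\ge r^{d_t}\cdot Z_t(\pi)-O(\varepsilon)$. Lemma 4(b) gives the claim at $t$. ∎

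*Proof of Theorem 1(b).* Choose $s<t$ with $d_s=a_t=i\ne d_t$, and with $s$ maximal for this $t$. The designers in periods $s+1,\dots,t$ all differ from $i$.

There are no public observations, and all action sets are singletons except $\mathcal U_t=\{\text{reject},\text{approve}\}$. State spaces are singletons before $s$ and after $t$. From $s$ to $t-1$ the state is the constant type of Example 1, and it then moves to $\{g,b,w\}$ as in that example. Player $i$ has the agency's rewards in period $t$, and everyone else has the firm's. All other rewards are zero.

Consider a nearby game and its equilibrium from Proposition 1. Below, $o(1)$ tends to zero with the perturbation, uniformly in beliefs. Let $\alpha$ and $\beta$ be the statewise gains from approval for $i$ and $d_t$. All entries of $\beta$ are positive, and every reachable belief $\nu$ at the start of period $t$ has $\alpha\cdot\nu<0$. The approved mass $y$ therefore solves
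$$\max\{\beta\cdot y:\ 0\le y\le\nu,\ \alpha\cdot y\ge0\}.$$
At an optimum $\alpha\cdot y=0$, since otherwise $y$ could move toward $\nu$. So player $i$ earns exactly what she would earn by always rejecting. That amount does not depend on any experiment, so every experiment in period $s$ is optimal for her.

By duality, the value of this program is
$$\min_{0\le\theta\le2}\sum_x\nu(x)\,[\beta(x)+\theta\alpha(x)]^+,$$
since the sum increases for $\theta\ge2$. The value is thus continuous in the data. From posterior $q$ in period $t-1$, approval has probability $f(q)+o(1)$.

The same formula holds in each earlier period down to $s$. Indeed, each intervening designer maximizes the approval probability up to $o(1)$. She obtains $f(q)+o(1)$ by revealing nothing, and no more than that by concavity of $f$.

Now let $i$ reveal $X_s$ with probability $\rho$ and nothing otherwise. This gives a PBE for every $\rho\in[0,1]$. The payoff of $d_t$ is affine in $\rho$ and equals $1/2-\rho/6+o(1)$. ∎

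### C. Proofs for the Extension

In a one-period game, let $\beta_\delta$ be a rule that picks, at each posterior, the worst action for $A$ among $B$'s $\delta$-optimal actions.

**Lemma 5.** *Let $G$ be regular, with commitment valuable. There are $\kappa,\delta_0\in(0,1]$ such that, in every $G'$ near $G$:*

*(a) For $\delta\in[0,\delta_0]$, every experiment gives $A$ at most $v^A(G')-\kappa\delta$ against $\beta_\delta$.*

*(b) Full disclosure gives $A$ at most $v^A(G')-\kappa$ and gives $B$ at least $v^B(G')+\kappa$.*

*Proof.* (a) No experiment earns more than $v^A(G')$ against $\beta_\delta$, which covers $\delta=0$. If (a) fails, there are $G_k\to G$, $\delta_k\downarrow0$ and decompositions $(y_{k,m})_m$ of the priors that earn at least $v^A(G_k)-\delta_k/k$ against $\beta_{\delta_k}$.

Pass to a subsequence on which $y_{k,m}\to y_m$ and the set $\mathcal U_m$ of $\delta_k$-optimal replies to $m$ is constant. For null messages take $\mathcal U_m=\mathcal U$. Define the concave functions
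$$f_{k,m}(y)=\min_{u\in\mathcal U_m}\sum_xy(x)r_k^A(x,u),$$
with limits $f_m$. Let $S=\{m:y_m\ne0\}$. Then $\sum_Sf_m(y_m)=v^A(G)$.

Take any decomposition $(y'_m)_{m\in S}$ of $\mu$. Rescale it coordinatewise to obtain $y'_{k,m}\to y'_m$ with $\sum_Sy'_{k,m}=\sum_Sy_{k,m}$. For $m\in S$, replace $y_{k,m}$ by $(1-c\delta_k)y_{k,m}+c\delta_ky'_{k,m}$.

These messages have masses bounded away from zero. For a small fixed $c>0$, the replacement therefore moves each conditional expected reward of $B$ by at most $\delta_k/2$, and his exact best replies stay in $\mathcal U_m$. By concavity,
$$v^A(G_k)\ge v^A(G_k)-\frac{\delta_k}{k}+c\delta_k\sum_S\big[f_{k,m}(y'_{k,m})-f_{k,m}(y_{k,m})\big].$$
Dividing by $\delta_k$ and taking limits shows that $(y_m)$ maximizes $\sum_Sf_m$.

By the minimax theorem, there are mixed replies in $\Delta(\mathcal U_m)$, $m\in S$, against which $(y_m)$ is optimal and earns $v^A(G)$. Each action in $\mathcal U_m$ is a best reply to $y_m$ in $G$. Answer unused messages like a used one. This is a cheap talk equilibrium with payoff $v^A(G)$, a contradiction.

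(b) In $G$, player $B$ has a unique best action in each state, and $\beta_\delta$ selects it for small $\delta$. By (a), full disclosure gives $A$ less than $v^A(G)$. Its outcome thus differs from $Z(G)$, and it is the unique best outcome for $B$. Both strict inequalities persist near $G$. Reduce $\kappa$ if necessary. ∎

*Proof of Theorem 2.* The babbling equilibrium gives $A$ at least $\underline v^A$ and less than $v^A(G)$. It gives $B$ exactly $\underline v^B\le v^B(G)$. By Lemma 5(b), mixing a little full disclosure into $Z(G)$ is strictly individually rational for both players. The line through the CBB and full disclosure payoffs has negative slope, so it misses the babbling payoff. Hence $F$ has interior points and $F^*\ne\emptyset$.

**Step 1: A reference equilibrium.** Take a small compact convex product neighborhood $\mathcal N$ of $G$. On it, $Z$ is both $C^1$ and piecewise linear in the prior. It is therefore affine in the prior, with uniformly bounded slope. Let $D\ge1$ bound the distance between any two reward pairs occurring in $\mathcal N$.

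Every period of $\Gamma$ starts with a belief in $\Pi=\{\pi:\|\pi-\mu\|\le\eta\}$, where we take $\eta\le1/2$. Measure payoffs net of the low equilibrium of the exchange. Set $h^i_{T+1}=0$ and define
$$\tilde r^i_t(x,u)=r^i_t(x,u)+\big(P_t(\cdot\mid x,u)-\mu\big)\cdot h^i_{t+1},$$
$$V_t^i(\pi)=v^i(\tilde r_t,\pi)+\mu\cdot h^i_{t+1}=:\pi\cdot h^i_t\qquad(\pi\in\Pi).$$
If the games $(\tilde r_t,\pi)$ lie in $\mathcal N$, then $V^i_t$ is affine, and the entries of $h^i_t$ differ by at most a constant $H$ that depends only on $\mathcal N$. Each entry of $\tilde r_{t-1}$ is then within $(1+H)\eta$ of that of $G$. For small $\eta$, independent of $T$, induction keeps all these games in $\mathcal N$.

The *reference equilibrium* plays the CBB equilibrium of $(\tilde r_t,\pi)$ in each period and ends with the low equilibrium. Its payoffs are $V_t$.

**Step 2: Amplification.** Put $\ell_{T+1}=0$ and $s_{T+1}=\varepsilon/7$. For any choices $\delta_t\in[0,\min\{s_{t+1},\delta_0\}]$, define
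$$\ell_t=\ell_{t+1}+\kappa\delta_t,\qquad s_t=s_{t+1}+\kappa^2\delta_t/D.\tag{3}$$
We construct, for every $\pi\in\Pi$, a continuation PBE $E_t(\pi)$ that pays $A$ exactly $V_t^A(\pi)-\ell_t$ and pays $B$ at least $V_t^B(\pi)+s_t$. Let $E_{T+1}$ be the high equilibrium.

In period $t$, work in the game $(\tilde r_t,\pi)$. Player $A$'s loss from full disclosure is some $\Lambda\in[\kappa,D]$. Put $\rho=\kappa\delta_t/\Lambda$, which lies in $[\kappa\delta_t/D,\delta_t]$. Prescribe the following play.

- $A$ chooses the experiment that reveals the state with probability $\rho$ and otherwise runs the CBB experiment, on separate messages.
- $B$ gives the CBB reply to this experiment, and uses $\beta_{\delta_t}$ after any other.
- Play continues with $E_{t+1}$ if $B$ complies, and with the reference equilibrium otherwise.

Compliance costs $B$ at most $\delta_t$ and earns him at least $s_{t+1}$, so it is optimal. The prescribed experiment pays $A$ exactly $V_t^A-\ell_{t+1}-\kappa\delta_t$, and by Lemma 5(a) no other pays more. By Lemma 5(b), $B$ earns at least $V_t^B+s_{t+1}+\rho\kappa$. This completes the construction.

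We also need these payoffs to vary boundedly with $\pi$. Let $\omega_t$ be the oscillation over $\Pi$ of $B$'s payoff minus $V_t^B$. Because of the full disclosure branch, the laws of the next belief from any two priors in $\Pi$ share mass at least $\kappa\delta_t/(2D)$. Thus
$$\omega_t\le D\delta_t+\Big(1-\frac{\kappa\delta_t}{2D}\Big)\omega_{t+1},\qquad\omega_{T+1}=0,$$
and so $\omega_t\le2D^2/\kappa$. The payoff pair of $E_t(\pi)$ therefore varies over $\Pi$ by at most a constant $\Omega$, independent of $T$, $\varepsilon$ and $(\delta_t)$.

**Step 3: A large disc of payoffs.** Choose $\theta>0$ with $v^i\ge\underline v^i+2\theta$ for both players, and $w_1,w_2,w_3\in\operatorname{int}F$ whose triangle contains the disc of radius $\theta$ about $v$. For small $\eta$, each $w_j$ and $v$ is feasible in every stage game $(r_t,\pi)$, and the levels $\underline v^i$ move by at most $\theta$. A feasible payoff is implemented by an experiment that recommends actions.

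Fix a radius $R$, to be chosen in Step 4 from $D$ and $\theta$ alone. Put $L=\lceil(R+\Omega)/\theta\rceil$.

Run (3) with maximal $\delta_t$ until $s_t\ge LD$. From there, form two families. The family $E$ uses $\delta_t=0$. The family $E'$ keeps $\delta_t=\delta_0$ until its $\ell_t$ exceeds that of $E$ by at least $LD$, say at time $t_0$, and uses $\delta_t=0$ before $t_0$.

In (3), $s_t$ grows geometrically until it reaches $\delta_0$ and linearly afterwards. All this therefore takes $O(\log(1/\varepsilon))$ periods. If $T$ is too short for these periods and $L$ more, the reference equilibrium already satisfies the theorem for a suitable $C$.

Let plan $j$ implement $w_j$ in each of the $L$ periods before $t_0$ and then follow $E_{t_0}$. After a deviation by $A$, switch immediately to $E'$. After a deviation by $B$, switch to the reference equilibrium. Measured by $\tilde r_t$, each period of the plan costs either player at most $D$ relative to reference play. A deviation forfeits at least $LD$. So each plan is a PBE, and so is a lottery over plans drawn and announced by the first experiment.

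From any $\pi\in\Pi$, plan $j$ pays within $\Omega$ of $w+Lw_j$, where $w$ is the payoff of $E_{t_0}(\mu)$. Comparing support functions, the convex hull of the three payoffs contains the disc of radius $L\theta-\Omega\ge R$ about $w+Lv$.

**Step 4: Carrying the disc backward.** Let $\mathcal K$ be the disc of radius $R$ about $0$. Suppose every point of $c+\mathcal K$ is a PBE payoff at time $t+1$ from every belief in $\Pi$. We show the same for $c+v+\mathcal K$ at time $t$. Fix $k\in\mathcal K$ and $\pi\in\Pi$.

To *punish $i$* means to continue with $c-Re_i$. When $A$ is punished, $B$ first gives a myopic best reply, and the continuation ignores his action.

*Case 1: $k^A,k^B\ge-R+D$.* Implement $v$, continue with $c+k$, and punish deviations. A deviation gains at most $D$ now and loses at least $D$ later.

*Case 2: $k^A<-R+D$.* After every experiment, $B$ plays an action minimizing $\mathbb E_\pi r_t^A(X,u)$, and he is punished otherwise. Player $A$ reveals nothing.

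*Case 3: $k^B<-R+D$.* Player $A$ reveals nothing, and she is punished otherwise. Player $B$ gives a myopic best reply.

In Cases 2 and 3, let $i$ be the player with the low coordinate, let $j$ be the other, and let $w'$ be the stage payoff. Unless $j$ deviates, continue with $c+k'$, where $k'=k+v-w'$. Player $i$ cannot gain by deviating. Since $v^i-w'^i\ge\theta$ and $|k^j|\le\sqrt{2RD}$, a large $R$ gives
$$|k'|^2\le R^2-2(R-D)\theta+2D\sqrt{2RD}+D^2\le R^2,$$
$$k'^j\ge-\sqrt{2RD}-D\ge-R+D.$$
So the continuation is available, and $j$ does not deviate either.

Iterating back to period 1 gives the PBE payoff $w+(t_0-1)v$. Both $|w|$ and $T-t_0+1$ are $O(\log(1/\varepsilon))$, and our normalization changed payoffs by only $O(\varepsilon)$. ∎

*Proof of Proposition 2.* Take a cheap talk equilibrium that pays $v^A(G)$. Its outcome is $Z(G)$. As in [14], $B$ does not mix on path, since replacing a mixture by each action in its support would give distinct optimal outcomes. By regularity, $A$ then induces a single action $\chi(x)$ in each state, and each induced action $u$ is strictly optimal for $B$ given $\chi^{-1}(u)$. Define
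$$\lambda^i(p,u)=\sum_xp(x)\big[r^i(x,\chi(x))-r^i(x,u)\big].$$
We claim that there are $c,\delta_0>0$ such that, in all games near $G$,
$$\lambda^A(p,u)\ge c\,p(\{x:\chi(x)\ne u\})\quad\text{whenever $u$ is $\delta_0$-optimal at $p$.}\tag{4}$$

If $u$ is in the range of $\chi$, this follows from $A$'s strict cheap talk incentives. Otherwise, $\lambda^A(p,u)>0$ wherever $u$ is optimal in $G$. If not, diverting a small multiple of $p$ to a new message would preserve the strict replies and give another optimal outcome. Compactness yields (4). Reduce $\delta_0$ so that obedience is the only $\delta_0$-optimal reply to an announcement of $\chi(X)$.

In $\Gamma$, let $h^i_t(x)$ be the payoff from state $x$ in period $t$ when $U_s=\chi(X_s)$ for all $s\ge t$. Its oscillation is at most $D$ plus $\eta$ times that of $h^i_{t+1}$, with $D$ as in Step 1, and so is bounded. Define $\tilde r_t$ from these vectors as in Step 1. It is within $O(\eta)$ of the rewards of $G$, so (4) holds for the corresponding $\lambda_t^A$. By telescoping, player $i$'s continuation payoff under any profile is within $4\varepsilon$ of
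$$\pi\cdot h^i_t-\mathbb E\sum_{s\ge t}\lambda_s^i(p_s,U_s),$$
where $p_s$ is the posterior in period $s$.

Fix a PBE. Suppose $B$'s actions are $\delta_0$-optimal for $\tilde r_s$ at all histories with $s\ge t$; for $t=T$ this holds when $8\varepsilon\le\delta_0$. Then $A$ secures $\pi\cdot h^A_t-4\varepsilon$ by always announcing $\chi(X_s)$. By (4), the expected number of remaining periods with $U_s\ne\chi(X_s)$ is at most $8\varepsilon/c$.

Both continuation payoffs are therefore within $C'\varepsilon$ of $\pi\cdot h_t^i$, where $C'=4+8D/c$. It follows that $B$'s actions in period $t-1$ are $2C'\varepsilon$-optimal. If $2C'\varepsilon\le\delta_0$, the induction continues to period 1 with the same constant. ∎
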